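# Global Convergence of Decentralized Input-Constrained MPC with Output-Bias Feedback under Arbitrary RC Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—General convergence guarantees for offset-free Model Predictive Control (MPC) require a model that is close to the plant. We show that a standard form of offset-free MPC for temperature control needs no such closeness. Each zone of a building runs continuous-time MPC with flow limits, output-bias feedback, a monotone target rule, and a quadratic regulator with an infinite horizon or a Riccati terminal cost. Its model is an arbitrary Resistance-Capacitance (RC) model of an isolated zone. We prove that this controller has an explicit solution and is passive about each of its equilibria. We then feed it half the squared difference between the zone and supply temperatures, minus one broadcast price. Under constant nonnegative loads, the closed loop converges globally on every bilinear RC building, whatever the wall dynamics, coupling strengths, weights and gains. The limit solves a convex problem defined by the true building. For isolated zones with known static conductances and a slack total flow limit, it is the comfort-energy optimum of Zhang, Shi, Yan, Malkawi and Li. Finally, we give a two-zone instance with a binding total flow limit in which every smooth, exponentially stable controller that attains their optimum has an unstable equilibrium once the zones are coupled.

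## I. Introduction

Optimization-based control of Heating, Ventilation and Air Conditioning (HVAC) systems needs a thermal model, and the model is never right. Walls and furniture add states, open doors change the coupling between zones, and loads are not measured. The usual remedy is to estimate a disturbance and solve the optimization problem again online. The question is then how accurate the model must be for this loop to converge.

Zhang, Shi, Yan, Malkawi and Li [1] follow this approach. Their decentralized design (Method I) treats each zone as an isolated first-order RC circuit, recovers the load from the measured temperature, and solves a steady-state problem in real time. They prove convergence when this model is exact. On the coupled building, the design is tested by simulation.

The same gap exists for offset-free MPC [2], [3]. The classical theory removes the offset provided that the closed loop converges [4], [5]. Kuntz and Rawlings [6] recently proved stability for general nonlinear plants under sufficiently small mismatch. Robustness filters [7] and multiplier tests [8] must be matched to a given uncertainty set, and decentralized MPC typically needs bounds on the coupling [9].

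Passivity offers a way around such bounds. It has been used for linear building models [10] and for their interconnection with primal-dual dynamics [11]. Global stability is also known for suitably tuned anti-windup PI control of resource-sharing networks [12]. In MPC, passivity has been enforced by an added constraint [13]. Pates, Bergeling and Rantzer [14] found that some unconstrained $H_\infty$-type optimal controllers of RC-like systems are passive by themselves; see also [15].

**Contribution of this paper.** We show that a constrained, nonlinear MPC law is passive without being designed to be. The law is defined in Section II. It runs in continuous time and uses output-bias feedback, a monotone target rule, and a quadratic regulator with input limits and an infinite horizon or a Riccati terminal cost.

- For every RC model, the regulator problem is solved exactly by clipping the unconstrained law, at every state the controller can visit (Theorem 1). Agreement between MPC and clipping was previously known for first-order systems and on certain regions of the state space [16], [17].
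- The complete controller is passive about every equilibrium (Theorem 2).
- With a squared temperature as output and one broadcast price, any collection of these controllers converges globally on any bilinear RC building with constant nonnegative loads (Theorem 3). We know of no earlier convergence theorem for constrained offset-free MPC that leaves model error, model order, coupling and gains all unrestricted.
- The limit is the optimum of Method I of [1] when the zones are isolated, their static conductances are known and the total flow limit is slack (Corollary 1). When that limit binds, smooth controllers cannot in general combine this exactness with stability on all buildings (Theorem 4).

*Notation:* For a compact interval $I$, $\mathrm{sat}_I$ is the projection onto $I$. The normal cone $N_I(u)$ is $\{0\}$ in the interior, $[0,\infty)$ at the right endpoint and $(-\infty,0]$ at the left endpoint. We write $(h)^+_\lambda$ for $h$ if $\lambda>0$ and for $\max(h,0)$ if $\lambda=0$. The all-ones vector is $\mathbf 1$.

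## II. Problem Setup

### A. Thermal dynamic model

A building is a finite undirected graph. Some nodes form the set $\mathcal N$ of zones, each with a sensor and a damper. The other nodes are hidden and represent walls or furniture.

Let $x_i=T_i-T^s$ in the cooling mode and $x_i=T^s-T_i$ in the heating mode, where $T^s$ is the constant supply temperature. Let $u_i$ be the air flow rate times the specific heat of air, with $u_i=0$ at hidden nodes. The model of [1], extended to hidden nodes, is

$$C_i\dot x_i=d_i-a_ix_i+\sum_jg_{ij}(x_j-x_i)-u_ix_i .\tag{1}$$

Here $C_i>0$ is a capacitance, $a_i\ge0$ is the conductance to the outside, and $g_{ij}=g_{ji}\ge0$ is the conductance between nodes. With outdoor temperature $T^o$ and heat gain $Q_i$, the load is $d_i=a_i(T^o-T^s)+Q_i$ for cooling and $d_i=a_i(T^s-T^o)-Q_i$ for heating.

The flows must satisfy $u_i\in I_i=[u_i^-,u_i^+]$ and $\sum_iu_i\le U$, where $0\le u_i^-<u_i^+$.

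**Assumption 1.** All $d_i\ge0$. Every connected component contains a node with $a_i>0$ and a node with $d_i>0$. Moreover, $x(0)>0$ and $\sum_iu_i^-<U$.

Let $A$ be $\mathrm{diag}(a)$ plus the Laplacian of $g$. For $u\ge0$, the matrix $A+\mathrm{diag}(u)$ is a nonsingular M-matrix. Hence (1) has the unique steady state
$$x(u)=(A+\mathrm{diag}(u))^{-1}d>0 .$$
We use $y_i=x_i^2/2$ as the output of zone $i$.

### B. The optimization problem

For isolated zones with static conductances $\hat a_i>0$ and loads $\hat d_i>0$, Method I of [1] solves

$$\begin{aligned}\min_{x,u}\ &\sum_{i\in\mathcal N}\Big[\tfrac{r_i}{2}(x_i-x_i^{set})^2+\kappa u_ix_i+\tfrac f2u_i^2\Big]\\ \text{s.t. }&(\hat a_i+u_i)x_i=\hat d_i,\quad x_i^{min}\le x_i\le x_i^{max},\\ &u_i\in I_i,\quad \textstyle\sum_iu_i\le U.\end{aligned}\tag{2}$$

The three terms measure discomfort, coil energy and fan energy. All weights and temperature parameters are positive.

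Let $X_i(u)$ be the positive root of
$$r_iX(X-x_i^{set})-\kappa\hat a_iX=fu(\hat a_i+u),$$
and define

$$\zeta_i(u)=\tfrac12\big(\mathrm{sat}_{[x_i^{min},x_i^{max}]}X_i(u)\big)^2 .\tag{3}$$

This function is continuous and nondecreasing, and it does not depend on the load.

**Proposition 1.** If $(x,u)$ solves (2) and $\sum_iu_i<U$, then $y_i-\zeta_i(u_i)\in N_{I_i}(u_i)$ for all $i$.

*Proof:* After eliminating $x_i$, the cost of zone $i$ is a function $c_i(u_i)$ with

$$c_i'(u_i)=fu_i-\frac{[r_i(x_i-x_i^{set})-\kappa\hat a_i]\,x_i}{\hat a_i+u_i}.\tag{4}$$

This derivative has the sign of $X_i(u_i)-x_i$. If $u_i<u_i^+$, optimality forces $c_i'\ge0$ or $x_i=x_i^{min}$. Either condition gives $y_i\le\zeta_i(u_i)$. Symmetrically, $u_i>u_i^-$ gives $y_i\ge\zeta_i(u_i)$. ∎

### C. The zone controller

We drop the zone index. The controller has a scalar input $e$, which will be $y$ minus a price. Its model of the response from $-u$ to $e$ is

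$$\hat G(s)=\sum_{k=1}^n\frac{G_kp_k}{s+p_k},\qquad G_0=\sum_{k=1}^nG_k,$$

where $G_k>0$ and the poles $p_k>0$ are distinct. The linearization of (1) at one zone has this form, as does every strictly proper, stable RC impedance [18]. We call $\hat G$ an *RC model*. **No relation between $\hat G$ and the true building is assumed.**

The controller has the three usual parts of offset-free MPC.

*Estimator.* The model is driven by the applied flow, and a bias $b$ absorbs the output error:

$$\dot\xi_k=p_k(u-\xi_k),\qquad \tau\dot b=e+\sum_kG_k\xi_k-b .\tag{5}$$

We take $\tau\ge0$ and $\xi(0)\in I^n$. If $\tau=0$, the second equation is algebraic. Since $u\in I$, we have $\xi(t)\in I^n$ for all $t$.

*Target.* Let $\zeta:I\to\mathbb R$ be continuous and nondecreasing, and extend it by constants to $\mathbb R$. Put $\Psi(u)=G_0u+\zeta(u)$. The target $u^s\in I$ is the unique solution of

$$b-\Psi(u^s)\in N_I(u^s).\tag{6}$$

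It is a nondecreasing, $1/G_0$-Lipschitz function of $b$.

*Regulator.* Fix $\rho\ge0$ and a horizon $T\in(0,\infty]$. With $u^s$ frozen, solve

$$\min_{\hat u:[0,T]\to I}\int_0^T\Big[\rho\Big(\sum_kG_k(\hat\xi_k-u^s)\Big)^2+(\hat u-u^s)^2\Big]dt+\|\hat\xi(T)-u^s\mathbf 1\|_P^2\tag{7}$$

subject to $\dot{\hat\xi}_k=p_k(\hat u-\hat\xi_k)$ and $\hat\xi(0)=\xi$. Here $P$ is the stabilizing solution of the algebraic Riccati equation of the unconstrained problem. The terminal term is omitted if $T=\infty$. The controller applies $u=\hat u(0)$; Theorem 1 shows that the minimizer is continuous.

**Remark 1.** A constant $\zeta$ gives set-point tracking, while (3) gives the tradeoff in (2). The choice $\rho=0$ applies the steady-state target directly, in the spirit of [1]. The estimator (5) needs neither a load measurement nor a differentiator.

## III. Explicit Solution and Passivity of the Zone Controller

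### A. Solution of the regulator problem

Let $h=Pp$, where $p=(p_k)$. The unconstrained optimal law is
$$v=u^s-\sum_kh_k(\xi_k-u^s).$$
Define

$$\Delta(s)=1+\sum_k\frac{h_kp_k}{s+p_k},\qquad\Delta_0=\Delta(0),\qquad\sigma=\sum_kh_k\xi_k .$$

We use Kalman's return difference identity [19]: $\Delta$ has no zero in the closed right half-plane, and

$$\Delta(s)\Delta(-s)=1+\rho\hat G(s)\hat G(-s).\tag{8}$$

**Lemma 1.** We have $h_k\ge0$, with strict inequality if $\rho>0$. Moreover, $\gamma_k:=G_k-G_0h_k/\Delta_0>0$.

*Proof:* If $\rho=0$, then $h=0$. Let $\rho>0$. Since $\Delta(\infty)=1$, the function $\Delta$ is positive on $[0,\infty)$. Comparing residues at $s=-p_k$ in (8) gives
$$h_k=\rho G_k\hat G(p_k)/\Delta(p_k)>0 .$$
By (8), $|\hat G/\Delta|\le\rho^{-1/2}$ on the imaginary axis. The maximum principle extends this bound to the right half-plane, so $h_k\le\sqrt\rho\,G_k$. Finally, (8) gives $\Delta_0=\sqrt{1+\rho G_0^2}>\sqrt\rho\,G_0$. ∎

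**Theorem 1.** For every RC model, $\rho\ge0$, $T\in(0,\infty]$, $u^s\in I$ and $\xi\in I^n$, the unique minimizer of (7) is generated by the feedback $\hat u=\mathrm{sat}_I(v)$. Thus the controller applies

$$u=\mathrm{sat}_I(\Delta_0u^s-\sigma).\tag{9}$$

*Proof:* By completion of squares, the cost in (7) equals
$$\|\xi-u^s\mathbf 1\|_P^2+\int_0^T(\hat u-\hat v)^2dt,$$
where $\hat v$ is $v$ evaluated along $\hat\xi$. For $T=\infty$ the two expressions are finite together, because the model and the unconstrained closed loop are both stable.

Let $(u^\circ,\xi^\circ,v^\circ)$ be the trajectory of the clipped feedback. Then $\xi^\circ\in I^n$ and

$$\dot v^\circ=-\sum_kh_kp_k(u^\circ-\xi_k^\circ).$$

So $\dot v^\circ\le0$ whenever $v^\circ\ge u^+$, and $\dot v^\circ\ge0$ whenever $v^\circ\le u^-$.

By symmetry, assume $v^\circ(0)\ge u^-$. Then $v^\circ\ge u^-$ at all times, and $\epsilon:=v^\circ-u^\circ\ge0$ is nonincreasing. Hence $\epsilon>0$ exactly on an initial interval $[0,t_1)$, possibly empty, and $u^\circ=u^+$ there.

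If $t_1=\infty$, then $v^\circ$ tends exponentially to $u^s-\sum_kh_k(u^+-u^s)\le u^+$. In all cases, therefore, $\epsilon$ is square integrable.

Take any admissible $\hat u$ and put $\delta=\hat u-u^\circ$. Then

$$\hat u-\hat v=-\epsilon+\delta+\varphi*\delta,\qquad\varphi(t)=\sum_kh_kp_ke^{-p_kt}\ge0 .$$

On $[0,t_1)$ we have $\delta\le0$, so $\delta+\varphi*\delta\le0$. After $t_1$ we have $\epsilon=0$. Therefore $(\hat u-\hat v)^2\ge\epsilon^2$ almost everywhere, and $u^\circ$ is optimal.

Equal cost forces $\delta+\varphi*\delta=0$ almost everywhere. This Volterra equation has only the solution $\delta=0$. ∎

For example, take $n=1$, $\tau=0$ and $\zeta\equiv e^{set}$. Then (9) becomes
$$u=\mathrm{sat}_I\big(\xi+\Delta_0(e-e^{set})/G_0\big),$$
which is a PI controller with automatic reset.

### B. Passivity

Define the weighted average

$$\omega=(u+\sigma)/\Delta_0\in I .$$

The following change of coordinates lets us handle a nonlinear $\zeta$.

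**Lemma 2.** There are constants $\beta_m,\mu_m>0$ and linear functions $\chi_m$ of $\xi$ such that, for every input $u$,

$$\dot\chi_m=\mu_m(\omega-\chi_m),\qquad\sigma=\sum_m\beta_m\chi_m,\qquad\Delta_0=1+\sum_m\beta_m .\tag{10}$$

Moreover, $\chi_m=c$ when $\xi=c\mathbf 1$. For $\rho=0$ the family is empty.

*Proof:* Let $\rho>0$. On the real axis, $\Delta$ decreases strictly between its poles. It therefore has $n$ simple zeros $-\mu_m<0$, with $\Delta'(-\mu_m)<0$. Partial fractions give

$$\frac{\Delta_0}{\Delta(s)}=\Delta_0-\sum_m\frac{\beta_m\mu_m}{s+\mu_m},\qquad\beta_m>0 .\tag{11}$$

Setting $s=0$ gives the last identity in (10). Define

$$\chi_m=\frac{\mu_m}{\Delta_0}\sum_k\frac{h_k\xi_k}{\mu_m-p_k}.$$

The equation $\Delta(-\mu_m)=0$ reads $\sum_kh_kp_k/(\mu_m-p_k)=1$. Together with
$$\frac{p_k}{\mu_m-p_k}=\frac{\mu_m}{\mu_m-p_k}-1,$$
it yields the first identity in (10) and the last claim.

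Letting $s\to-p_k$ in (11) gives $\sum_m\beta_m\mu_m/(\mu_m-p_k)=\Delta_0$. This is the second identity, coefficient by coefficient. ∎

The next result is a form of equilibrium-independent passivity [20]. Its storage function combines ideas behind the Zames–Falb [21] and Popov multipliers.

**Theorem 2.** Consider the controller (5)–(7), with any parameters allowed in Section II-C. Its equilibria are exactly

$$\xi=u^*\mathbf 1,\quad b=e^*+G_0u^*,\qquad\text{where }e^*-\zeta(u^*)\in N_I(u^*).$$

For each equilibrium there is a $C^1$ function $S$ of the controller state that vanishes there and satisfies

$$S\ge\sum_k\frac{\gamma_k}{2p_k}(\xi_k-u^*)^2,\qquad\dot S\le(u-u^*)(e-e^*)\tag{12}$$

for every input $e$.

*Proof:* **Step 1: a variational form of the law.** We claim that

$$\nu:=b-\Psi(\omega)\in N_I(u).\tag{13}$$

If $u<u^+$, then (9) gives $\Delta_0u^s-\sigma\le u$, so $u^s\le\omega<u^+$. By (6), $b\le\Psi(u^s)\le\Psi(\omega)$. Symmetrically, $u>u^-$ gives $b\ge\Psi(\omega)$. This proves (13).

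At an equilibrium, $\xi=u\mathbf 1$ and $\omega=u$, so (13) gives the stated condition. Conversely, that condition gives $u^s=u^*$ in (6) and $u=u^*$ in (9). Put $\nu^*=e^*-\zeta(u^*)$.

**Step 2: decomposition of the input.** Since $u-\omega=\sum_kh_k(u-\xi_k)/\Delta_0$, we have
$$\sum_kG_k(\omega-\xi_k)=\sum_k\gamma_k(u-\xi_k).$$
Equations (5) and (13) therefore give

$$e-e^*=(\nu-\nu^*)+\sum_k\gamma_k(u-\xi_k)+[\zeta(\omega)-\zeta(u^*)]+\tau\dot b .\tag{14}$$

We multiply each of the four terms by $u-u^*$.

**Step 3: the first two terms.** Normal cones are monotone, so $(u-u^*)(\nu-\nu^*)\ge0$. Also,

$$(u-u^*)(u-\xi_k)\ge(\xi_k-u^*)(u-\xi_k)=\frac d{dt}\frac{(\xi_k-u^*)^2}{2p_k}.$$

**Step 4: the third term.** Define the nonnegative convex function
$$\psi(c)=\int_{u^*}^c[\zeta(c')-\zeta(u^*)]\,dc' .$$
By (10), $u-u^*=(\omega-u^*)+\sum_m\beta_m(\omega-\chi_m)$. Since $\psi'$ is nondecreasing and $\psi'(u^*)=0$,

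$$(u-u^*)\psi'(\omega)\ge\sum_m\beta_m\psi'(\chi_m)(\omega-\chi_m)=\frac d{dt}\sum_m\frac{\beta_m}{\mu_m}\psi(\chi_m).$$

**Step 5: the fourth term.** This step is needed only if $\tau>0$. Let $\Phi(c)=\psi(c)+G_0(c-u^*)^2/2$, so that $\Phi'=\Psi-\Psi(u^*)$. Define

$$H(b,\sigma)=\max_{u'\in I}\Big\{(u'-u^*)(b-\Psi(u^*))-\Delta_0\Phi\Big(\frac{u'+\sigma}{\Delta_0}\Big)\Big\}.$$

The objective is strictly concave, and (13) says that its maximizer is $u$. By Danskin's theorem, $H$ is $C^1$, with $\partial_bH=u-u^*$ and $\partial_\sigma H=-\Phi'(\omega)$.

Put $\tilde H=H+\sum_m\beta_m\Phi(\chi_m)$. Using (10),

$$\begin{aligned}\frac{d\tilde H}{dt}&=(u-u^*)\dot b-\sum_m\beta_m\mu_m[\Phi'(\omega)-\Phi'(\chi_m)](\omega-\chi_m)\\&\le(u-u^*)\dot b .\end{aligned}$$

Taking $u'=u^*$ in the maximum and applying Jensen's inequality gives

$$H\ge-\Delta_0\Phi\Big(\frac{u^*+\sum_m\beta_m\chi_m}{1+\sum_m\beta_m}\Big)\ge-\sum_m\beta_m\Phi(\chi_m).$$

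Thus $\tilde H\ge0$. At the equilibrium, the maximizer is $u^*$ and every $\chi_m=u^*$, so $\tilde H=0$.

Adding the bounds of Steps 3–5 proves (12) with

$$S=\sum_k\frac{\gamma_k}{2p_k}(\xi_k-u^*)^2+\sum_m\frac{\beta_m}{\mu_m}\psi(\chi_m)+\tau\tilde H .\qquad∎$$

## IV. The Coupled Building

### A. Passivity of the bilinear dynamics

A common price requires the building to be passive with the same weight on every zone. This is the reason for the output $y_i=x_i^2/2$. The computation below is a discrete analogue of the uniqueness argument of Brezis and Oswald [22].

Fix a flow $u^*\ge0$. Put $x^*=x(u^*)$, $z_i=x_i/x_i^*$ and $q(z)=(z-1/z)/2$. Define

$$W(x)=\sum_iC_i(x_i^*)^2\Big[\frac{z_i^2-1}4-\frac{\log z_i}2\Big],$$

$$D(x)=\sum_id_ix_i^*q(z_i)(z_i-1)+\sum_{i<j}g_{ij}x_i^*x_j^*[q(z_i)-q(z_j)](z_i-z_j).$$

**Lemma 3.** Under Assumption 1, $W$ and $D$ are positive for $x>0$ with $x\ne x^*$, and both vanish at $x^*$. The sublevel sets of $W$ are compact subsets of the open positive orthant. Along (1),

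$$\dot W=-D(x)-\sum_{i\in\mathcal N}(u_i-u_i^*)(y_i-y_i^*).\tag{15}$$

*Proof:* The claims about $W$ follow term by term. The function $q$ is strictly increasing with $q(1)=0$, so $D\ge0$. If $D=0$, then $z$ is constant on each component and equals $1$ at a node with $d_i>0$. Hence $x=x^*$.

With $y_i=x_i^2/2$ at all nodes, we have $\partial_iW=C_i(y_i-y_i^*)/x_i$. Divide (1) by $x_i$ and subtract the same equation at the steady state:

$$\frac{C_i\dot x_i}{x_i}=d_i\Big(\frac1{x_i}-\frac1{x_i^*}\Big)+\sum_jg_{ij}\Big(\frac{x_j}{x_i}-\frac{x_j^*}{x_i^*}\Big)-(u_i-u_i^*).$$

Multiply by $y_i-y_i^*=(x_i^*)^2z_iq(z_i)$. The load term becomes $-d_ix_i^*q(z_i)(z_i-1)$. The term of the ordered pair $(i,j)$ becomes $g_{ij}x_i^*x_j^*q(z_i)(z_j-z_i)$. Summing gives (15). ∎

### B. A decentralized algorithm

Each zone runs its own controller (5)–(7) with input $e_i=y_i-\lambda$. The fan sets the price $\lambda$ by one of two rules.

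- **(P1)** $\dot\lambda=k_\lambda\big(\sum_iu_i-U\big)^+_\lambda$, with $k_\lambda>0$ and $\lambda(0)\ge0$. This is the update used in [1].
- **(P2)** If all $\tau_i=0$, then $\lambda$ may instead be the least nonnegative price for which $\sum_iu_i\le U$.

Consider the following problem, which is defined by the true building:

$$\begin{aligned}\min_u\ &\tfrac12d^\top x(u)+\sum_{i\in\mathcal N}\int_{u_i^-}^{u_i}\zeta_i(c)\,dc\\ \text{s.t. }&u_i\in I_i,\quad\textstyle\sum_iu_i\le U.\end{aligned}\tag{16}$$

Its first term is a load-weighted temperature.

**Theorem 3.** Let the building satisfy Assumption 1, with constant loads. Let the zones use any controllers from Section II-C, with price rule (P1) or (P2). Then:

1. Problem (16) is strictly convex, with a unique solution $u^*$.
2. From every allowed initial state, the closed loop has a unique solution for all $t\ge0$, and $x(t)\to x(u^*)$ and $u(t)\to u^*$.
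3. Every closed-loop equilibrium is Lyapunov stable.

The zone flow limits hold at all times. The total flow limit holds asymptotically under (P1) and at all times under (P2).

*Proof:* **The limit point.** Since $A$ is symmetric, the derivative of $\frac12d^\top x(u)$ in $u_i$ is $-y_i(u)$. Evaluate (15) at two different steady states. The left side vanishes and $D>0$, so $u\mapsto-y(u)$ is strictly monotone. This proves the first claim.

The constraints are linear. Hence $u^*$ is characterized by feasibility and the existence of $\lambda^*\ge0$ such that

$$y_i^*-\lambda^*-\zeta_i(u_i^*)\in N_{I_i}(u_i^*),\qquad\lambda^*\Big(\sum_iu_i^*-U\Big)=0 .\tag{17}$$

By Theorem 2, every closed-loop equilibrium satisfies these conditions.

**Well-posedness.** By (6) and (9), $u_i$ is Lipschitz in $(b_i,\xi_i)$ and nondecreasing in $b_i$. Under (P1), the closed loop is a projected system with a locally Lipschitz field. It therefore has unique local solutions [23].

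Under (P2), each $u_i$ is continuous and nonincreasing in $\lambda$, and equals $u_i^-$ for large $\lambda$. So the price exists, and $\lambda(\sum_iu_i-U)=0$.

To see that the resulting flow is locally Lipschitz, take two states $\theta,\theta'$ with prices $\lambda<\lambda'$. Then $\sum_iu_i(\theta',\lambda')=U\ge\sum_iu_i(\theta,\lambda)$, so

$$\begin{aligned}\|u(\theta',\lambda)-u(\theta',\lambda')\|_1&=\sum_iu_i(\theta',\lambda)-U\\&\le\|u(\theta',\lambda)-u(\theta,\lambda)\|_1 .\end{aligned}$$

The triangle inequality now bounds $\|u(\theta',\lambda')-u(\theta,\lambda)\|_1$ by twice the change at a fixed price. The case of equal prices is immediate.

**A Lyapunov function.** Take $S_i$ from Theorem 2, with $e_i^*=y_i^*-\lambda^*$. Let

$$V=W+\sum_iS_i+\frac{(\lambda-\lambda^*)^2}{2k_\lambda},$$

where the last term is omitted under (P2). By (12) and (15),

$$\dot W+\sum_i\dot S_i\le-D(x)-(\lambda-\lambda^*)\sum_i(u_i-u_i^*).$$

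Under (P1),

$$\frac d{dt}\frac{(\lambda-\lambda^*)^2}{2k_\lambda}\le(\lambda-\lambda^*)\Big(\sum_iu_i-U\Big)\le(\lambda-\lambda^*)\sum_i(u_i-u_i^*).$$

The last step uses $(\lambda-\lambda^*)(\sum_iu_i^*-U)\le0$. Under (P2), feasibility and complementarity at both points give $(\lambda-\lambda^*)\sum_i(u_i-u_i^*)\ge0$. In either case,

$$\dot V\le-D(x).\tag{18}$$

**Convergence.** By (18), $x$ remains in a compact subset of the positive orthant and $\lambda$ is bounded. The states $\xi_i$ remain in their boxes. Each $b_i$ is a bounded signal or a stable filter of one. So the solution is global, and both the state and $u$ are Lipschitz in time.

The function $D(x(t))$ is integrable and uniformly continuous. Barbalat's lemma gives $D\to0$, and thus $x\to x^*$.

The derivative $\dot x$ is also uniformly continuous, so a second application gives $\dot x\to0$. Solving (1) for $u_i$ and using $x_i^*>0$ yields $u\to u^*$.

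Finally, $V$ is continuous and vanishes at the chosen equilibrium. It bounds the deviations of $x$ and $\xi$, and also that of $\lambda$ under (P1). The filters in (5) then bound the deviations of $b$. This proves Lyapunov stability. ∎

**Corollary 1.** In Theorem 3, suppose that each connected component contains one zone and any number of hidden nodes. Let $\hat a_i$ and $\hat d_i$ be the static conductance and load obtained by eliminating the hidden nodes, and choose $\zeta_i$ by (3). If (2) has a solution with $\sum_iu_i<U$, then the closed loop converges to it, whatever the models $\hat G_i$ are.

*Proof:* By Proposition 1, that solution satisfies (17) with $\lambda^*=0$. ∎

**Implementation.** A zone measures its temperature and receives $\lambda$. It integrates (5), solves the scalar monotone inclusion (6), and applies (9). Under (P1), the fan only needs to measure the total flow. No messages pass between zones, and no quadratic program is solved online. The models $\hat G_i$ and the parameters $\rho_i$, $\tau_i$, $k_\lambda$ shape the transient but do not affect the limit.

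### C. Two extensions

The first extension bounds the effect of time-varying loads. The gain in the bound is independent of the building and of the controllers.

**Corollary 2.** In Theorem 3, replace $d_i$ by $d_i+\delta_i(t)$, where $\delta_i$ is measurable and $|\delta_i|\le d_i/4$. Let $x^*$ and $V$ correspond to the loads $d$. Then, for every $t_1$, with sums over the nodes with $d_i>0$,

$$\int_0^{t_1}\sum_id_ix_i^*\Big(\frac{x_i-x_i^*}{x_i^*}\Big)^2dt\le4V(0)+3\int_0^{t_1}\sum_id_ix_i^*\Big(\frac{\delta_i}{d_i}\Big)^2dt .$$

*Proof:* Inequality (18) gains the term $\sum_ix_i^*\delta_iq(z_i)$. Hence

$$\dot V\le-\tfrac12D+\sum_ix_i^*q(z_i)\big[\delta_i-\tfrac12d_i(z_i-1)\big].$$

A summand can be positive only if $|z_i-1|<2|\delta_i|/d_i\le1/2$. In that range, $|q(z_i)|\le\frac32|z_i-1|$. Maximizing over $|z_i-1|$ bounds the summand by $\frac34x_i^*\delta_i^2/d_i$.

Integrate, and use $q(z)(z-1)\ge(z-1)^2/2$. ∎

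The second extension replaces the building by a strictly passive linear plant, which need not be an RC network.

**Corollary 3.** Let the plant be $\dot z=Fz+B(d-u)$, $y=B^\top Qz$. Assume that $d$ is constant, $Q\succ0$, $QF+F^\top Q\prec0$, $B$ has full column rank, and $\sum_iu_i^-<U$. With the controllers and price rules of Theorem 3, $(z,u)$ converges from every allowed initial state to the unique feasible steady state satisfying (17).

*Proof:* The static gain $M=-B^\top QF^{-1}B$ satisfies $M+M^\top\succ0$. So (17) is a variational inequality on a polytope for a continuous, strongly monotone map, and it has a unique solution $u^*$.

The function $W=\frac12\|z-z^*\|_Q^2$ satisfies (15) with a positive definite quadratic $D$. Repeat the proof of Theorem 3. In the last step, $\dot z\to0$ gives $Bu\to Bu^*$. ∎

## V. Exact Optimality Under a Binding Flow Limit

When $\lambda^*>0$, the limit in Theorem 3 generally differs from the solution of (2), and it can violate the comfort bounds. We now show that exactness in this regime conflicts with stability on all buildings.

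Take two zones, no hidden nodes, and any $C_1,C_2>0$. Let

$$a_i=\hat a_i=\tfrac1{20},\quad r_i=1,\quad\kappa=f=\tfrac1{10},\quad x_i^{set}=9,\quad I_i=[0.01,2],\quad U=1 .$$

The comfort ranges for $x_1$ and $x_2$ are $[8,10]$ and $[8,13]$. The nominal load is $d^0=(10,1.2)$.

**Theorem 4.** Consider any controller $\dot\theta=\Theta(\theta,x)$, $u=\mathcal U(\theta,x)$, centralized or not. Suppose that, on the isolated zones with load $d^0$, the closed loop has an equilibrium near which $\Theta$ and $\mathcal U$ are $C^1$, and at which the Jacobian is Hurwitz. Suppose also that the continuation of this equilibrium to nearby loads $d$ solves (2) with $\hat d=d$.

Then, on the building with $g_{12}=1$ and $d=(8,3.2)$, the same point is an equilibrium whose Jacobian has a positive real eigenvalue.

*Proof:* Differentiating (4) gives
$$c_i''=f+\frac{x_i(3x_i-18.01)}{(a_i+u_i)^2}>0$$
on the comfort ranges. So (2) is a strictly convex problem in $u$.

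At load $d^0$, consider $u=(0.95,0.05)$, for which $x=(10,12)$. The active constraints are $x_1\le10$, that is $u_1\ge0.95$, and $u_1+u_2\le1$. By (4), $c_1'=-9.855$ and $c_2'=-359.395$. The two multipliers, $c_1'-c_2'$ and $-c_2'$, are therefore positive.

This point is thus optimal, and the same constraints remain active for nearby loads. There,

$$x_1=10,\qquad x_2=\frac{d_2}{1.1-d_1/10}.$$

At $d^0$ we obtain $\partial x_2/\partial d_1=12$ and $\partial x_2/\partial d_2=10$. With $\varepsilon=(1,-1)^\top$,

$$\varepsilon^\top\frac{\partial x}{\partial d}\,\varepsilon=-2 .$$

In the coupled building, $2$ units of heat flow from zone 2 to zone 1 at $x=(10,12)$. The change of load cancels this flow, so the point remains an equilibrium.

Let $J_0$ and $J_1$ be the isolated and coupled Jacobians. Let $B$ inject the loads into the closed-loop state equation, and let $E$ select $x$. Then $J_1=J_0-B\varepsilon\varepsilon^\top E$ and $\partial x/\partial d=-EJ_0^{-1}B$. The matrix determinant lemma gives

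$$\det(-J_1)=\det(-J_0)\Big(1+\varepsilon^\top\frac{\partial x}{\partial d}\,\varepsilon\Big)=-\det(-J_0)<0 .$$

The monic characteristic polynomial of $J_1$ is negative at $0$, so it has a positive root. ∎

**Remark 2.** The instability has a physical explanation. When zone 2 warms, heat leaks into zone 1. Zone 1 takes more air to hold its comfort bound, which leaves less air for zone 2.

Theorem 4 applies to any smooth implementation of Method I of [1] that is exponentially stable on these isolated zones. Retuning its gains cannot remove the instability.

## VI. Conclusion and Future Work

For RC models, the input-constrained MPC of Section II-C is explicit and passive. Under constant nonnegative loads, decentralized copies of it converge globally on every bilinear RC building, with no bound on the model error or the coupling. Exact solution of (2) under a binding total flow limit is, for smooth controllers, incompatible with such a guarantee.

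The results have several limits. They concern continuous time, with sensors and dampers that act on the zone node without lag. The regulator has no state constraints or move penalty, and comfort bounds enter only through the target rule. In a coupled building, the limit solves (16), not the coupled comfort-energy problem treated by Method II of [1]. Sampled implementations, input-disturbance observers and nonquadratic regulator costs remain open.
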